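# Alternating excitation and measurement patterns for long attenuating cascade networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most accurate way of splitting the nodes of a cascade network into excited and measured ones depends on the modules that are yet to be identified. We ask how much accuracy must be lost when the split is chosen knowing only that the modules attenuate, that is, have peak gain below one. We consider identical modules and equal signal-to-noise ratios, measure accuracy by the trace of the asymptotic covariance matrix, and let the length of the network grow. In this limit, exciting and measuring the nodes alternately is within a factor four of the best split, for every attenuating module and parametrization. No rule has a smaller worst-case loss. In fact, the worst-case loss of any rule is either exactly four or infinite, and an explicit test decides which. For attenuating state-space modules the alternating pattern is optimal up to a bounded additive term. The existing guideline of exciting the first half of the nodes loses an exponential factor for every attenuating module.

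**Keywords:** Dynamic Networks, Network Identification, Variance Analysis, Robust Experiment Design.

## 1. Introduction

A dynamic network is a collection of signals, the nodes, related by transfer functions, the modules (Van den Hof et al., 2013). Whether the modules can be recovered from data depends on which nodes are excited and which are measured, that is, on the excitation and measurement pattern (EMP). For a cascade with $n$ nodes the identifiability conditions are known (Bazanella et al., 2019). They leave $2^{n-2}$ EMPs of minimal cardinality, whose accuracies can be very different.

The accuracy of one particular EMP was analyzed by Wahlberg et al. (2009). The comparison of EMPs was initiated by Mapurunga and Bazanella (2021a) for state-space modules, and extended by Mapurunga and Bazanella (2021b) to rational modules. The latter work is the closest to ours. For identical modules, it proves that mirrored EMPs are equally accurate and compares some EMPs with four and five nodes. From these results, and from simulations with up to eight nodes, it recommends exciting the first half of the nodes and measuring the others. It also shows that, already with four nodes, the best EMP changes with the size of the modules.

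This dependence is a difficulty, because the EMP must be fixed before the modules are known. What the user often does know is that each stage attenuates the signal it receives. We therefore ask whether some EMP is close to the best one for *every* attenuating module, and how close it can be. Min-max questions of this kind have been studied for input spectra (Rojas et al., 2007), but to our knowledge not for EMPs.

In this work we answer the question for long cascades with identical modules and equal signal-to-noise ratios. We compare the trace of the covariance matrix with that of the best minimal EMP for the true module, and take the worst limiting ratio over all attenuating modules. The smallest possible value is exactly four, and it is attained by alternating excitations and measurements. Every rule either attains four or has an infinite worst-case ratio, and the half-and-half guideline is of the second kind. For attenuating state-space modules, alternation is asymptotically optimal.

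Three classical ideas enter the proofs. The first is the analogy between variances and electrical resistances (Barooah and Hespanha, 2008), which suggests our test vectors. The second is the tridiagonal inverse of single-pair matrices (Gantmacher and Krein, 2002). The third is the optimality of evenly spaced particles under convex repulsion (Hubbard, 1978; Pokrovsky and Uimin, 1978), of which Lemma 3.2 is a version. We prove the forms that we need.

Section 2 states the problem, and Section 3 relates accuracy to the distances between excitations and measurements. State-space cascades are treated in Section 4 and general modules in Section 5. Section 6 gives a numerical example, and Section 7 concludes.

## 2. Problem statement

Consider the cascade
$$
w_1=r_1,\qquad w_{k+1}=G(q,\theta_k)w_k+b_{k+1}r_{k+1},\quad k=1,\dots,n-1,
$$
with $n\ge4$, forward shift $q$, and measurements $y_j=w_j+e_j$ for $j\in\mathcal C$. Here $b_k=1$ if $k$ belongs to the set $\mathcal B$ of excited nodes, and $b_k=0$ otherwise. The vectors $\theta_k\in\mathbb R^p$ are estimated as separate unknowns by the prediction error method.

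An EMP is *minimal* if it makes the network generically identifiable with the fewest excitations and measurements. This happens exactly when $\mathcal B$ and $\mathcal C$ partition the nodes, $1\in\mathcal B$ and $n\in\mathcal C$ (Bazanella et al., 2019). All EMPs below are minimal. We write them as words in the letters B and C.

**Assumption 2.1.** The true parameter vectors all equal $\theta^0$. At $\theta^0$, the module $G$ and its gradient $G'$ with respect to $\theta$ are stable, proper and rational. Moreover, $G\not\equiv0$, and the entries of $G'$ are linearly independent over $\mathbb R$.

**Assumption 2.2.** The excitations and noises are mutually independent, zero-mean and white. The excitations have variance $\sigma^2$, and the noises are Gaussian with variance $\lambda$. We normalize $\sigma^2/\lambda=1$.

**Assumption 2.3.** The module is *attenuating*: $\rho(\omega)\triangleq|G(e^{\mathrm i\omega})|^2$ has maximum $\bar\rho<1$.

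The first two assumptions are the setting of the analysis in Mapurunga and Bazanella (2021b). All three are in force unless stated otherwise.

Let $M$ be the information matrix per sample, so that $P=M^{-1}$ is the asymptotic covariance matrix (Ljung, 1999). Let $P_k$ be the diagonal block of $P$ for $\theta_k$, and put
$$
\Sigma=\sum_{k=1}^{n-1}P_k,\qquad J=\operatorname{tr}\Sigma=\operatorname{tr}P .
$$
The smallest $J$ over all EMPs with $n$ nodes is denoted by $J_n^*$.

**Definition 2.1.** A *rule* is a sequence $\mathcal E=(\mathcal E_n)$ of EMPs, one for each $n$. Its *regret* is
$$
\mathcal R(\mathcal E)=\sup_G\ \limsup_{n\to\infty}\frac{J(\mathcal E_n)}{J_n^*},
$$
where the supremum is over all parametrizations and true values satisfying Assumptions 2.1 and 2.3.

**Problem 1.** Determine the smallest possible regret and the rules that attain it.

**Definition 2.2.** The *alternating* EMP $\mathcal A_n$ excites node $1$ and the even nodes smaller than $n$, and measures the others.

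Thus $\mathcal A_4=\mathrm{BBCC}$ and $\mathcal A_6=\mathrm{BBCBCC}$.

**Definition 2.3.** Module $k$ is *direct* if nodes $k,k+1$ read BC, *reversed* if they read CB, and a *defect* otherwise. The number of defects is $\delta$.

Constants in $O(\cdot)$ may depend on the module, but not on $n$ or on the EMP. In matrix inequalities, $O(1)$ multiplies the identity.

## 3. Short and long links

A pair $(i,j)$ with $i\in\mathcal B$, $j\in\mathcal C$ and $i<j$ will be called a *link*, of length $j-i$. It *covers* modules $i,\dots,j-1$. Let $\mathbf u_{ij}\in\mathbb R^{n-1}$ be the indicator vector of these modules, and let $\mathbf e_k$ be the $k$th unit vector. Define
$$
d\mu(\omega)=\frac1{2\pi}\operatorname{Re}(G'G'^*)\,d\omega,\qquad X_l=\int_{-\pi}^{\pi}\rho(\omega)^{l-1}d\mu(\omega).
$$
We call $X_l$ the *weight* of a link of length $l$. A nonzero rational function has finitely many zeros, so $\mu$ gives positive definite mass to every set of positive length. Hence
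$$
0\prec X_{l+1}\preceq\bar\rho X_l,\qquad \operatorname{tr}X_l^{-1}=O\big((2/\bar\rho)^l\big). \tag{1}
$$

The predictor of $y_j$ has gradient $\sum_i\mathbf u_{ij}\otimes G'G^{j-i-1}r_i$, where the sum is over links ending at $j$. Since the excitations are independent,
$$
M=\sum_{\text{links}}\mathbf u_{ij}\mathbf u_{ij}^T\otimes X_{j-i}=\int M_{\rho(\omega)}\otimes d\mu(\omega),\qquad
M_\rho\triangleq\sum_{\text{links}}\rho^{j-i-1}\mathbf u_{ij}\mathbf u_{ij}^T. \tag{2}
$$

**Definition 3.1.** The *span* $s_k$ of module $k$ is the length of the shortest link covering it.

If $(i,j)$ is this link, then $i$ is the last excited node up to $k$, and $j$ is the first measured node after $k$. Therefore
$$
\mathbf e_k=\mathbf u_{ij}-\mathbf u_{ik}-\mathbf u_{k+1,j}, \tag{3}
$$
where the second term is absent if $i=k$ and the third is absent if $j=k+1$. The terms present are links of length at most $s_k$. In particular, $M\succ0$, and $M_\rho\succ0$ for $\rho>0$.

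**Lemma 3.1.**

(a) If $\mathbf x\in\mathbb R^{n-1}$ has $x_k=1$, then $P_k\succeq E(\mathbf x)^{-1}$, where $E(\mathbf x)=\sum_{\text{links}}(\mathbf u_{ij}^T\mathbf x)^2X_{j-i}$.

(b) Let $T$ be a constant matrix, and let $\Omega(\rho)\succ0$ be bounded and continuous. If $TM_\rho^{-1}T^T\preceq\Omega(\rho)^{-1}$ for $0<\rho\le\bar\rho$, then
$$
(T\otimes I)P(T\otimes I)^T\preceq\Big(\int\Omega(\rho(\omega))\otimes d\mu(\omega)\Big)^{-1}.
$$

*Proof.* For (a), apply $M^{-1}\succeq U(U^TMU)^{-1}U^T$ with $U=\mathbf x\otimes I$, and take the $k$th diagonal block. For (b), Schur complements show that the hypothesis is equivalent to $M_\rho\succeq T^T\Omega(\rho)T$. Integrate this inequality in (2), and use the same equivalence backwards. ∎

**Theorem 3.1.** For every EMP and every $k$,
$$
(1-\bar\rho)^2X_{s_k}^{-1}\preceq P_k\preceq3X_{s_k}^{-1}.
$$

*Proof.* At most $a+1$ links of length $s_k+a$ cover module $k$. By (1), $E(\mathbf e_k)\preceq(1-\bar\rho)^{-2}X_{s_k}$, and Lemma 3.1(a) gives the lower bound. By (3) and the Cauchy–Schwarz inequality, $M_\rho\succeq\frac13\rho^{s_k-1}\mathbf e_k\mathbf e_k^T$. Lemma 3.1(b) then gives the upper bound. ∎

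All spans of $\mathcal A_n$ are at most three, so $J(\mathcal A_n)=O(n)$. When the first half of the nodes is excited and the rest measured, $s_1\ge\lfloor n/2\rfloor$, so $J$ is at least a positive constant times $\bar\rho^{-n/2}$. That guideline thus loses an exponential factor for every attenuating module.

To compare EMPs with short spans we need a bound on the total weight $W=\sum_{\text{links}}X_{j-i}$. Two matrices will appear throughout:
$$
D=X_1+X_3+X_5+\dots=\int\frac{d\mu}{1-\rho^2},\qquad S=X_3+X_5+\dots=\int\frac{\rho^2\,d\mu}{1-\rho^2}.
$$
For $h\ge2$ let $Y_h=\int\rho^{h-2}(1-\rho)^2d\mu\succeq0$, and write $(x)_+=\max(x,0)$. Summing geometric series gives
$$
X_l=\sum_h(h-l)_+Y_h,\qquad D=\sum_h\Big\lfloor\frac{h^2}4\Big\rfloor Y_h,\qquad S=\sum_h\Big(\Big\lfloor\frac{h^2}4\Big\rfloor-h+1\Big)Y_h. \tag{4}
$$
The series $R=\sum_hh^3Y_h$ converges because $\bar\rho<1$.

**Lemma 3.2.** The numbers $a_h=\sum_{\text{links}}(h-j+i)_+$ satisfy
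$$
a_h\le\frac n2\Big\lfloor\frac{h^2}4\Big\rfloor+h^3,\qquad a_2=\frac{n-\delta}2 .
$$
Consequently, $W=\sum_ha_hY_h\preceq\frac n2D-\frac\delta2Y_2+R$.

*Proof.* Let $a_h'$ be the same sum taken over pairs $i<j$ with $i\in\mathcal C$ and $j\in\mathcal B$. There are $n+h-1$ windows of $h$ consecutive integers that meet $\{1,\dots,n\}$. A pair at distance $l$ lies in $(h-l)_+$ of them. Each window contains at most $\lfloor h^2/4\rfloor$ pairs of nodes of opposite types. Hence $a_h+a_h'\le(n+h-1)\lfloor h^2/4\rfloor$.

At distance $l$, the number of links minus the number of oppositely ordered pairs is $\sum_{i\le n-l}(b_i-b_{i+l})\le l$. Hence $a_h-a_h'\le\sum_ll(h-l)_+\le h^3/6$. Adding the two bounds proves the inequality.

Finally, $a_2$ counts the direct modules, which outnumber the reversed ones by one. ∎

## 4. State-space cascade networks

We first consider $G(q,\theta)=\theta q^{-1}$. Then $\rho=(\theta^0)^2$ is constant and $M=M_\rho$. With the scalar weights $\rho^{j-i-1}$, let $d_k$ be the total weight of the links having node $k$ as an end. Let $m_k$ be the total weight of the links covering module $k$.

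**Lemma 4.1.** For $\mathbf z\in\mathbb R^{n-1}$, with $z_0=z_n=0$,
$$
\mathbf z^TM_\rho^{-1}\mathbf z=\sum_{k=1}^n\frac{(z_k-z_{k-1})^2}{d_k}+\sum_{k\text{ reversed}}\frac{z_k^2}{m_k}-\sum_{k\text{ direct}}\frac{z_k^2}{m_k}. \tag{5}
$$
Moreover, there are numbers $c_2,\dots,c_{n-1}\in(0,1)$ such that
$$
\operatorname{tr}M_\rho^{-1}=\frac1{2d_1}+\frac1{2d_n}+\sum_{k=2}^{n-1}\frac{(c_k+c_k^{-1})^2}{2d_k},\qquad \prod_{k=2}^{n-1}c_k=\frac{\rho^{n-2}}{\sqrt{d_1d_n}}. \tag{6}
$$

*Proof.* For $k\le l$, the entry $(M_\rho)_{kl}$ factors as
$$
\Big(\sum_{i\in\mathcal B,\,i\le k}\rho^{-i}\Big)\Big(\sum_{j\in\mathcal C,\,j>l}\rho^{j-1}\Big).
$$
The normalized entry $(M_\rho)_{kl}/\sqrt{m_km_l}$ therefore equals $c_{k+1}\cdots c_l$, where $c_k$ is the normalized entry in position $(k-1,k)$. Taking $k=1$ and $l=n-1$ gives the product in (6).

This is the correlation matrix of a first-order autoregression with coefficients $c_k$, whose inverse is tridiagonal. With $c_1=c_n=0$,
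$$
(M_\rho^{-1})_{k-1,k}=\frac{-c_k}{(1-c_k^2)\sqrt{m_{k-1}m_k}},\qquad
(M_\rho^{-1})_{kk}=\frac1{m_k}\Big(\frac1{1-c_k^2}+\frac1{1-c_{k+1}^2}-1\Big).
$$
At an interior node $k$, the links covering both adjacent modules have total weight $\min(m_{k-1},m_k)$. Also, $m_k-m_{k-1}$ equals $d_k$ if $k$ is excited and $-d_k$ otherwise. Hence
$$
c_k^2=\frac{\min(m_{k-1},m_k)}{\max(m_{k-1},m_k)},\qquad 1-c_k^2=\frac{d_k}{\max(m_{k-1},m_k)}.
$$
At the ends, $m_1=d_1$ and $m_{n-1}=d_n$. The two entries above thus become $-1/d_k$ and $1/d_k+1/d_{k+1}+(b_{k+1}-b_k)/m_k$, which proves (5).

For the trace, split the term $-1$ in each diagonal entry equally between nodes $k$ and $k+1$. An interior node then contributes
$$
\frac{1+c_k^2}{2(1-c_k^2)}\Big(\frac1{m_{k-1}}+\frac1{m_k}\Big)=\frac{(c_k+c_k^{-1})^2}{2d_k},
$$
and the end nodes contribute $1/(2d_1)$ and $1/(2d_n)$. ∎

We will evaluate (5) inside periodic stretches of an EMP. In the two-sided infinite word with period BC,
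$$
d_k=\frac1{1-\rho^2},\qquad m_k=\frac1{(1-\rho^2)^2}\ \text{(direct)},\qquad m_k=\frac{\rho^2}{(1-\rho^2)^2}\ \text{(reversed)}. \tag{7}
$$
In the infinite word with period BBCC,
$$
d_k\ge\frac{\rho(1+\rho)}{1-\rho^4}\ge\frac{\rho}{2(1-\rho)},\qquad
m_k=\frac{\rho^4(1+\rho)^2}{(1-\rho^4)^2}\ge\frac{\rho^4}{4(1-\rho)^2}\ \text{(reversed)}. \tag{8}
$$

Call module $k$ *$L$-regular* for one of these words if nodes $k-L,\dots,k+1+L$ exist and agree with a translate of it. For $L\ge7$, put $\varepsilon_L=\sum_{l\ge L-2}l\bar\rho^{\,l-5}$. Note that $\sum_L\varepsilon_L<\infty$.

**Lemma 4.2.** If module $k$ is $L$-regular and $0<\rho\le\bar\rho$, then $d_{k-3},\dots,d_{k+4}$ and $m_k$ differ from their values in the infinite word by a relative error of at most $\varepsilon_L$.

*Proof.* Only links of length $l\ge L-2$ can cause a difference, and each quantity involves at most $l$ links of length $l$. The absolute error is thus at most $\rho^4\varepsilon_L$. In both infinite words all these quantities are at least $\rho^4$. ∎

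**Theorem 4.1.** Consider a state-space cascade with $0<\rho<1$, and let
$$
v(\rho)=\frac{(1-\rho^2)(1+\rho^2)^2}{2\rho^2}.
$$
Then $J(\mathcal A_n)=n\,v(\rho)+O(1)$, and every EMP satisfies
$$
J\ge n\,v(\rho)+v(\rho)(1-\rho^2)(1-\rho)^2\,\delta-O(1).
$$
The constants are uniform for $\rho$ in compact subsets of $(0,1)$. In particular, $J(\mathcal A_n)=J_n^*+O(1)$, and optimal EMPs have $O(1)$ defects.

*Proof.* By (5), (7) and Lemma 4.2, an $L$-regular module of $\mathcal A_n$ has variance $1-\rho^4+O(\varepsilon_L)$ if it is direct, and $(1-\rho^4)/\rho^2+O(\varepsilon_L)$ if it is reversed. These two values average to $v=v(\rho)$. For module $k$ we may take $L=\min(k-2,n-2-k)$, so the errors have a bounded sum. The boundedly many modules for which $L$ is too small have bounded variance, by Theorem 3.1. This proves the first claim.

Now take any EMP, and write $c_k=e^{-t_k}$ and $\rho=e^{-t}$. The summand in (6) is $2\cosh^2(t_k)/d_k$. It is jointly convex in $(t_k,d_k)$, because $x^2/d$ is convex and increasing in $x>0$, and $\cosh$ is convex. Its tangent plane at $(t,D)$, where $D=1/(1-\rho^2)$, gives
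$$
\frac{2\cosh^2t_k}{d_k}\ge v+2v\tanh(t)\,(t_k-t)-\frac vD(d_k-D).
$$
By (6), $\sum_k(t_k-t)=\frac12\log(d_1d_n)$. By Lemma 3.2, $\sum_kd_k\le2W\le nD-(1-\rho)^2\delta+O(1)$. Summing the tangent inequalities, we obtain
$$
J\ge nv+\frac vD(1-\rho)^2\delta+\sum_{k\in\{1,n\}}\Big(\frac1{2d_k}+v\tanh(t)\log d_k\Big)-O(1).
$$
Each term of the last sum is bounded below over $d_k>0$. ∎

One pattern is thus asymptotically optimal for all gains below one. The same therefore holds for models flexible enough to treat the frequencies separately.

**Corollary 4.1.** Let the true module be a fixed FIR filter with $0<\rho(\omega)<1$ for all $\omega$, modeled with $p$ FIR coefficients. For the criterion $\lim_{p\to\infty}J/p$, the EMP $\mathcal A_n$ is optimal up to $O(1)$, and optimal EMPs have $O(1)$ defects.

*Proof.* After a permutation, (2) is a block Toeplitz matrix $T_p(f)$ with the continuous positive definite symbol $f(\omega)=M_{\rho(\omega)}$. For such symbols, Szegő's theorem states that $p^{-1}\operatorname{tr}T_p(f)^{-1}\to\frac1{2\pi}\int\operatorname{tr}f^{-1}d\omega$ (Gutiérrez-Gutiérrez and Crespo, 2012). It remains to integrate Theorem 4.1 over $\omega$. ∎

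## 5. The general case

With a fixed parametrization, information gathered at different frequencies is pooled, and alternation need not be optimal. The next result limits the loss.

**Theorem 5.1.** Under Assumptions 2.1–2.3, let $H=S^{-1}+3D^{-1}$. Then
$$
\Sigma(\mathcal A_n)\preceq\frac n2H+O(1),\qquad\text{while}\qquad\Sigma\succeq\frac n8H-O(1)\quad\text{for every EMP}.
$$
In particular, $J(\mathcal A_n)\le4J_n^*+O(1)$.

*Proof.* **Upper bound.** Let module $k$ be $L$-regular for the period BC, with $\varepsilon_L<1$. We use (5) without its negative terms, together with (7) and Lemma 4.2.

If $k$ is direct, then $\mathbf e_k^TM_\rho^{-1}\mathbf e_k\le2(1-\rho^2)/(1-\varepsilon_L)$.

If $k$ is reversed, let $\mathbf f=\frac12(\mathbf e_{k-1}+\mathbf e_{k+1})$ and $\mathbf g=\mathbf f+\mathbf e_k$. Their successive differences at nodes $k-1,\dots,k+2$ are $\frac12(1,-1,1,-1)$ and $\frac12(1,1,-1,-1)$, which are orthonormal. For $\mathbf z=\alpha\mathbf f+\beta\mathbf g$ we obtain
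$$
(1-\varepsilon_L)\,\mathbf z^TM_\rho^{-1}\mathbf z\le(1-\rho^2)(\alpha^2+\beta^2)+\frac{(1-\rho^2)^2}{\rho^2}\beta^2=(1-\rho^2)\Big(\alpha^2+\frac{\beta^2}{\rho^2}\Big).
$$
Apply Lemma 3.1(b) with $T=[\mathbf f\ \ \mathbf g]^T$. It bounds the joint covariance of these two combinations by $\operatorname{diag}(D^{-1},S^{-1})/(1-\varepsilon_L)$. Since $\mathbf e_k=\mathbf g-\mathbf f$, the two cases give
$$
(1-\varepsilon_L)P_k\preceq\begin{cases}2D^{-1},&k\text{ direct},\\ D^{-1}+S^{-1},&k\text{ reversed}.\end{cases} \tag{9}
$$
Summing over $\mathcal A_n$ as in Theorem 4.1 proves the upper bound.

**Test vectors.** Partition the nodes into intervals. Let module $k$ separate consecutive intervals $U$ and $U'$. Define $\phi=-\frac12$ on $U$, $\phi=\frac12$ on $U'$, and $\phi=0$ elsewhere. The vector with entries $x_l=\phi_{l+1}-\phi_l$ has $x_k=1$ and $\mathbf u_{ij}^T\mathbf x=\phi_j-\phi_i$.

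Sum $E(\mathbf x)$ over all separating modules. Each interval is used at most twice. The coefficient of a link is therefore $0$ if it lies within one interval, at most $\frac32$ if it joins consecutive intervals, and at most $1$ otherwise. So the sum is bounded above by
$$
F=W_{\rm ext}+\tfrac12W_{\rm adj}.
$$
Here $W_{\rm ext}$ is the weight of all links joining different intervals, and $W_{\rm adj}$ is the weight of those joining consecutive ones. By Lemma 3.1(a) and the convexity of matrix inversion, every set $\mathcal K$ of separating modules satisfies
$$
\sum_{k\in\mathcal K}P_k\succeq|\mathcal K|^2F^{-1}. \tag{10}
$$

First take the partition into single nodes. Lemma 3.2 gives $F\preceq W+\frac n4X_1\preceq\frac34nD+R$. Hence, for any set $\mathcal K$ of modules,
$$
\sum_{k\in\mathcal K}P_k\succeq\frac{4|\mathcal K|^2}{3n}D^{-1}-O(1). \tag{11}
$$

**Clusters.** For the second partition, split the word into maximal blocks $\mathrm B^a\mathrm C^b$ with $a,b\ge1$. In each block, group the last $\min(a,2)$ letters B with the first $\min(b,2)$ letters C. Leave the other letters single. The resulting *clusters* have the forms B, C, BC, BBC, BCC and BBCC. Every link between different clusters has length at least three.

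Let $\kappa n$ be the number of clusters, so that $\frac14\le\kappa\le1$. We claim that, for this partition,
$$
F\preceq\frac n2S+\frac{3n}4(4\kappa-1)X_3+R. \tag{12}
$$

Expand both sides by (4) and compare the coefficients of $Y_h$. For $h\le3$ the left coefficient is zero, so let $h\ge4$. For a cluster $U$, let $b(U)$ and $c(U)$ count its letters B and C. Let $I_U$ be the contribution to $a_h$ of the links inside $U$.

Consecutive clusters $U,U'$ are joined by $b(U)c(U')\le\frac12\big(b(U)^2+c(U')^2\big)$ links, each with coefficient at most $h-3$. By Lemma 3.2, the coefficient of $Y_h$ in $F$ is therefore at most
$$
\frac n2\Big(\Big\lfloor\frac{h^2}4\Big\rfloor-h+1\Big)+h^3+\sum_Ug_U,
$$
where
$$
g_U=\frac{|U|}2(h-1)-I_U+\frac{h-3}4\big(b(U)^2+c(U)^2\big).
$$
The possible values are as follows.

| $U$ | $I_U$ | $b(U)^2+c(U)^2$ | $g_U$ |
|---|---|---|---|
| B, C | $0$ | $1$ | $(3h-5)/4$ |
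| BC | $h-1$ | $2$ | $(h-3)/2$ |
| BBC, BCC | $2h-3$ | $5$ | $3(h-3)/4$ |
| BBCC | $4h-8$ | $8$ | $0$ |

In each case $g_U\le\frac34(4-|U|)(h-3)$. Since $\sum_U(4-|U|)=(4\kappa-1)n$, this proves (12).

By (10) and (12), the $\kappa n-1$ modules that separate clusters satisfy
$$
\sum P_k\succeq n\kappa^2\Big[\tfrac12S+\tfrac34(4\kappa-1)X_3\Big]^{-1}-O(1). \tag{13}
$$

**Lower bound.** Use $X_3\preceq S$ in (13), and apply (11) to the remaining $(1-\kappa)n$ modules. This gives
$$
\Sigma\succeq n\Big[\frac{4\kappa^2}{12\kappa-1}S^{-1}+\frac43(1-\kappa)^2D^{-1}\Big]-O(1). \tag{14}
$$
The coefficient of $S^{-1}$ equals $\frac18$ at $\kappa=\frac14$ and increases with $\kappa$.

If $\kappa\le\frac49$, the coefficient of $D^{-1}$ is at least $\frac{100}{243}>\frac38$, and the bound follows.

If $\kappa>\frac49$, then (14) gives $\Sigma\succeq\frac{64}{351}nS^{-1}-O(1)$. Applied to all modules, (11) gives $\Sigma\succeq\frac43nD^{-1}-O(1)$. Averaging these two bounds with weights $\frac{23}{32}$ and $\frac9{32}$ gives the coefficients $\frac{46}{351}>\frac18$ and $\frac38$. ∎

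The theorem determines the best achievable accuracy within a factor four, from two frequency integrals of a single module. Since it is a matrix inequality, it also covers any weighting of the $p$ parameters that is common to all modules.

The factor four cannot be lowered, even for first-order modules with one unknown gain.

**Theorem 5.2.** For every $c<4$ there is an attenuating first-order module with $p=1$ for which every rule with $\delta=o(n)$ satisfies
$$
\liminf_{n\to\infty}\frac{J(\mathcal E_n)}{J_n^*}>c.
$$

*Proof.* Let $p=1$ and $S>4X_3$. Every cluster other than BC contains an end of a defect. So $\delta=o(n)$ implies $\kappa\to\frac12$, and (13) gives
$$
\liminf_n\frac{J(\mathcal E_n)}n\ge\frac1{2S+3X_3}. \tag{15}
$$

We compare this with the EMP that repeats BBCC, completed by at most three letters C. Its spans are at most five. Apart from $O(1)$ modules, those that are not reversed have span at most two, and hence variance at most $3/X_2$.

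For an $L$-regular reversed module $k$, let
$$
\mathbf z=\mathbf e_k+\sum_{l=1}^3\Big(1-\frac l4\Big)(\mathbf e_{k-l}+\mathbf e_{k+l}).
$$
Its eight nonzero successive differences are $\pm\frac14$. By (5), (8) and Lemma 4.2,
$$
(1-\varepsilon_L)\,\mathbf z^TM_\rho^{-1}\mathbf z\le\eta(\rho)\triangleq\frac{1-\rho}\rho+\frac{4(1-\rho)^2}{\rho^4}.
$$
For $0<\rho<1$,
$$
\frac{2\rho^2}{1-\rho^2}-\frac1{\eta(\rho)}=\frac{\rho^2(8-\rho^2)}{(1+\rho)(\rho^3+4-4\rho)}\le8\rho^2 .
$$
Lemma 3.1(b) therefore gives $(1-\varepsilon_L)\mathbf z^TP\mathbf z\le1/(2S-8X_3)$.

The coefficients of $\mathbf z-\mathbf e_k$ are nonnegative, sum to three, and involve only modules of span at most two. The triangle inequality for standard deviations now bounds $\sqrt{P_k}$. Letting $n\to\infty$ and then $L\to\infty$, we find
$$
\limsup_n\frac{J_n^*}n\le\frac14\Big(\frac1{\sqrt{2S-8X_3}}+3\sqrt{\frac3{X_2}}\Big)^2+\frac9{4X_2}. \tag{16}
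$$
If $X_3/S\to0$ and $S/X_2\to0$, the right sides of (15) and (16) are asymptotic to $1/(2S)$ and $1/(8S)$, respectively.

It remains to construct such modules. For small $\epsilon>0$, take $0<\tau<1$, $\epsilon\le\bar\rho<1$, and
$$
G(q,\theta)=\theta\,\frac{\sqrt\epsilon\,(q-1)+\sqrt{\bar\rho}\,\tau(q+1)}{(q-1)+\tau(q+1)},\qquad\theta^0=1.
$$
This module is stable, and
$$
\rho(\omega)=\frac{\epsilon\tan^2(\omega/2)+\bar\rho\,\tau^2}{\tan^2(\omega/2)+\tau^2},\qquad X_l=\frac1{2\pi}\int\rho(\omega)^l\,d\omega .
$$
Thus $X_2\ge\epsilon^2$. By dominated convergence at $\bar\rho=1$ and monotonicity in $\bar\rho$, we can fix $\tau$ so small that $X_3\le2\epsilon^3$ for every $\bar\rho$.

The number $S$ is continuous in $\bar\rho$ and equals $\epsilon^3/(1-\epsilon^2)$ at $\bar\rho=\epsilon$. It tends to infinity as $\bar\rho\to1$, because $1-\rho(\omega)=O(\omega^2)$ in that limit. Choose $\bar\rho$ so that $S=\epsilon^{5/2}$. Then $X_3/S\le2\sqrt\epsilon$ and $S/X_2\le\sqrt\epsilon$. ∎

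These modules attenuate strongly except in a narrow band. Links of length one and two then fix the relations inside each cluster almost exactly, while the narrow band supplies the information between clusters. The period BBCC has half as many cluster boundaries as the period BC, and each is estimated with half the variance. This accounts for the factor four.

We can now solve Problem 1.

**Theorem 5.3.** Under Assumptions 2.1–2.3, a rule has regret exactly $4$ if its spans satisfy
$$
\lim_{n\to\infty}\frac1n\sum_{k:\,s_k\ge4}\beta^{s_k}=0\qquad\text{for every }\beta>1. \tag{17}
$$
Every other rule has infinite regret. In particular, the smallest regret is $4$, and the alternating rule attains it.

*Proof.* Suppose that $\mathcal R=\mathcal R(\mathcal E)$ is finite, and take a state-space module with $\rho\le\frac12$. Theorem 3.1 gives $J\ge\frac14\sum_k\rho^{1-s_k}$. Theorem 4.1 gives $J_n^*/n\to v(\rho)\le\rho^{-2}$. Hence
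$$
\limsup_n\frac1n\sum_k\rho^{3-s_k}\le4\mathcal R .
$$
If $\beta\rho<1$ and $s_k\ge4$, then $\beta^{s_k}\le\beta^4\rho\cdot\rho^{3-s_k}$. The upper limit of the expression in (17) is therefore at most $4\mathcal R\beta^4\rho$. Letting $\rho\to0$ proves (17).

Conversely, assume (17). The first and last runs of equal letters have lengths $s_1$ and $s_{n-1}$. The other runs form pairs $\mathrm C^b\mathrm B^a$. Each pair contains $a+b-2$ defects and one reversed module, of span $a+b+1$. Therefore
$$
\delta\le4+\sum_k(s_k-3)_+=o(n),
$$
and Theorem 5.2 gives $\mathcal R\ge4$.

Now fix an attenuating module and a large $L$. Only $O(L(\delta+1))=o(n)$ modules fail to be $L$-regular for the period BC. By Theorem 3.1, (1) and (17), they contribute $o(n)$ to $J$. Apply (9) to the others, noting that at most $n/2$ modules are direct and at most $n/2$ are reversed. Letting $L\to\infty$ gives $\limsup_nJ(\mathcal E_n)/n\le\frac12\operatorname{tr}H$. The lower bound of Theorem 5.1 then yields $\mathcal R\le4$. ∎

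A rule with finite regret must therefore alternate on all but a vanishing fraction of the network.

Lags with unit static gain lie on the boundary of Assumption 2.3. The guarantee extends to that boundary under one additional condition.

**Corollary 5.1.** Replace Assumption 2.3 by $\bar\rho=1$, and suppose that $\sum_l\xi^TX_l\xi<\infty$ for some $\xi\ne0$. Then $\limsup_nJ(\mathcal A_n)/J_n^*\le4$.

*Proof.* The hypothesis excludes $\rho\equiv1$. So $\rho<1$ almost everywhere, and the expansion of $X_l$ in (4) remains valid. Let the columns of $V$ form a basis of the subspace of vectors $\xi$ for which the series converges. Put
$$
H_V=V\big[(V^TSV)^{-1}+3(V^TDV)^{-1}\big]V^T,
$$
where the inner matrices denote convergent series.

Use $U=\mathbf x\otimes V$ in the proof of Lemma 3.1(a). Since $a_h\le nh^2$, the error $h^3$ in Lemma 3.2 can be replaced by $\min(h^3,nh^2)$. By dominated convergence, $\sum_h\min(h^3,nh^2)V^TY_hV=o(n)$. The proof of Theorem 5.1 then gives $\liminf_nJ_n^*/n\ge\frac18\operatorname{tr}H_V>0$.

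Next, restrict $\mu$ to the frequencies where $\rho\le\rho_1$, with $\rho_1<1$ close to one. This decreases $M$. The upper bound of Theorem 5.1 uses only the representation (2), so it applies with the corresponding matrices $S_1$ and $D_1$.

We have $\zeta^TS_1^{-1}\zeta=\max_\xi(2\zeta^T\xi-\xi^TS_1\xi)$. The maximized functions have compact superlevel sets and decrease as $\rho_1\uparrow1$. Their maxima thus converge to the maximum of their limit, which is $\zeta^TV(V^TSV)^{-1}V^T\zeta$. The same holds for $D_1$. Hence $\limsup_nJ(\mathcal A_n)/n\le\frac12\operatorname{tr}H_V$. ∎

For example, the condition holds for $G=b/(q-a)$ with both parameters unknown, $0<a<1$ and true value $b=1-a$. Take $\xi$ orthogonal to $G'(1)$. Then $|\xi^TG'|^2=O(\omega^2)$, while $1-\rho(\omega)$ is of exact order $\omega^2$.

## 6. Numerical Analysis

The results above are asymptotic, but the effect is visible in short networks. Table 1 evaluates (5) for a state-space cascade with $\rho=\frac12$, for which $v(\rho)=75/32$.

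**Table 1.** Trace of the covariance matrix for $\rho=\frac12$.

| $n$ | 4 | 6 | 8 | 10 | 20 |
|---|---|---|---|---|---|
| First half excited | 4.89 | 11.1 | 23.2 | 47.2 | 1535 |
| Alternating | 4.89 | 9.29 | 13.9 | 18.5 | 42.0 |

The two rules coincide for $n=4$, so the four-node analysis cannot distinguish them. For $n=6$, the pattern $\mathcal A_6$ is the runner-up in the simulations of Mapurunga and Bazanella (2021b). Those simulations mostly concern a different regime. Their first-order modules $b/(q+a)$ have $a$ uniform on $[0.1,0.9]$ and $b$ uniform on $[0.5,2]$, so that only one in fifteen is attenuating.

## 7. Conclusion

We have determined the cost of choosing a minimal EMP without knowing the modules, for long cascades of identical attenuating modules with equal signal-to-noise ratios. In the worst case, the cost is exactly a factor four in the trace of the covariance matrix. The alternating rule attains this value, and every rule that violates (17) has infinite regret. For attenuating state-space modules, alternation is optimal up to a bounded additive term.

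The resulting guideline is to alternate excitations and measurements whenever a long cascade of this kind is known to attenuate. We have not determined the exactly optimal EMP for a given general module, nor treated unequal modules. Whether alternation is asymptotically D-optimal for every attenuating module also remains open.
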